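# The Cost of a Nondecreasing Penalty Parameter in an Augmented Lagrangian Merit Function

Claude

*Autonomous unpublished manuscript*

## Abstract

The sequential quadratic programming (SQP) method of Gill, Murray, Saunders and Wright uses a smooth augmented Lagrangian merit function whose penalty parameter is never decreased. We determine how many iterations this can cost. We assume bounded iterates, solvable subproblems with bounded multipliers, bounded and uniformly positive-definite Hessian approximations, and a positive initial penalty parameter. If the Kuhn-Tucker points are nondegenerate, the length of the search direction falls to $\epsilon$ within $O(1/\epsilon)$ iterations, and this order is attained on a fixed problem in two variables. On that problem, with the identity as Hessian approximation, the expected number of iterations needed to approach the minimizer from a uniformly random starting point is *infinite*.

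We then define a rule that lowers the parameter by adding a multiple of each merit decrease to its reciprocal. With this rule the bound becomes $O(\log(1/\epsilon))$ and the expectation becomes finite. Even without nondegeneracy, the rule keeps the steplength above a positive constant that is independent of the starting point, and every limit point is a Kuhn-Tucker point.

**Keywords:** sequential quadratic programming, merit function, penalty parameter, saddle point, iteration complexity.

## 1. Sequential Quadratic Programming and the Penalty Parameter

Several SQP codes, including NPSOL and SNOPT, choose their steplength with a smooth augmented Lagrangian merit function. The underlying theory is due to Gill, Murray, Saunders and Wright [6], who analyzed a model algorithm called NPSQP. Its penalty parameter is raised when necessary and is never lowered. Their analysis allows the parameter to tend to infinity, and still bounds the steplength away from zero along a run. This suggests that a large parameter is harmless. We ask how many iterations can in fact be lost by never lowering it, and how it can be lowered safely.

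The problem considered is

$$\text{(NP)}\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c(x)\ge 0,$$

where $f$ and $c:\mathbb R^n\to\mathbb R^m$ are twice continuously differentiable. We write $g$ for the gradient of $f$, $A$ for the Jacobian of $c$, and $W(x,\lambda)$ for the Hessian of $f-\lambda^Tc$. Norms are Euclidean.

A Kuhn-Tucker point $x^*$ with multiplier $\lambda^*$ is *nondegenerate* if the active constraint gradients are linearly independent, strict complementarity holds, and the restriction of $W^*=W(x^*,\lambda^*)$ to the null space of those gradients is nonsingular. Such a point need not be a minimizer. If it is not, we call it a *saddle point*.

The search direction $p$ at $x$ solves the quadratic program (QP)

$$\underset{p}{\text{minimize}}\ \ g^Tp+\tfrac12p^THp\quad\text{subject to}\quad c+Ap\ge0, \tag{1.1}$$

with $H$ positive definite. The QP multiplier $\mu$ satisfies

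$$g+Hp=A^T\mu,\qquad \mu\ge0,\qquad \mu^T(c+Ap)=0. \tag{1.2}$$

The iteration index $k$ is omitted when possible. Let $T_\epsilon$ be the first $k$ with $\|p_k\|\le\epsilon$. When the data are bounded, the Kuhn-Tucker conditions hold to within $O(\epsilon)$ at that iteration.

Section 2 reviews earlier work and motivates a new rule for the penalty parameter. Section 3 gives the algorithm and our boundedness assumptions. Under those assumptions, Section 4 proves global convergence and a uniform steplength bound for the new rule. Section 5 shows that on nondegenerate problems $T_\epsilon$ is $O(1/\epsilon)$ for NPSQP with a positive initial parameter, and $O(\log(1/\epsilon))$ for the new rule. Section 6 shows that the first bound is sharp and gives the example with infinite expected running time. Section 7 verifies that the new rule accepts unit steps under the superlinear convergence conditions of [6].

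## 2. Background on the Penalty Parameter

### 2.1. The merit function

With a multiplier estimate $\lambda\ge0$ and slack variables $s\ge0$, the merit function of [6] is

$$L(x,\lambda,s,\rho)=f(x)-\lambda^Tr+\tfrac12\rho\|r\|^2,\qquad r=c(x)-s.$$

The linesearch is applied to $\phi(\alpha)=L(x+\alpha p,\lambda+\alpha\xi,s+\alpha q,\rho)$, where $\xi=\mu-\lambda$ and $q=c+Ap-s$. By (1.2),

$$D\equiv-\phi'(0)=p^THp+\mu^Ts+2r^T\xi+\rho\|r\|^2. \tag{2.1}$$

Thus $D\ge p^THp$ whenever $r\neq0$ and $\rho\ge\hat\rho\equiv2\|\xi\|/\|r\|$.

For the $\ell_1$ merit function, the penalty parameter need only exceed the multipliers (Han [8]). In contrast, $\hat\rho$ can be large when the multipliers are moderate. At distance $\delta$ from a saddle point, $\|r\|$ may be of order $\delta^2$ while $\|\xi\|$ is of order one. Descent may then require $\rho$ to be of order $\delta^{-2}$, and this value is retained after the iterates have moved away.

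The steplength bound of [6, Lemma 4.9] is derived in a setting where a short search direction indicates proximity to a solution. It is not claimed to be uniform in the starting point. Murray and Prieto [10] extend the analysis of [6] to incomplete QP solutions.

### 2.2. Rules that allow decreases

Large penalty parameters have long been recognized as a practical difficulty. Schittkowski [13] lets a large parameter fall toward a level set by the iteration count. SNOPT [5] and OpenSQP [9] allow decreases under a damping scheme that restricts repeated reversals. El-Alem [4] and Gomes, Maciel and Martínez [7] prove convergence of trust-region methods with nonmonotone parameters. Curtis and Nocedal [3] work with an interval of parameters for a nonsmooth merit function. On the other hand, Chamberlain [2] showed that decreases can make an SQP method cycle.

Our lower bounds do not apply to rules that allow decreases. However, we know of no earlier rule for the smooth merit function with the uniform guarantees of Theorems 4.1 and 5.1. We treat a single penalty parameter, as in [6], and our results are theoretical only.

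### 2.3. A reciprocal rule

We shall show that when NPSQP raises the parameter from $\rho^-$ to $\rho$, the merit function grows by at most $4\|\xi\|^2(1/\rho^--1/\rho)$. If $N$ bounds $\|\xi\|$, such a change cannot increase $L+4N^2/\rho$. This function also shows what a *decrease* of $\rho$ costs, namely $4N^2$ times the change in $1/\rho$. Our rule spends half of each linesearch decrease in this way.

Minimizing $L+4N^2/\rho$ over $\rho$ gives a nonsmooth augmented Lagrangian. That identity is known; see Romero, Fernández and Torres [12], who use it in a method of multipliers.

## 3. Statement of the Algorithm

Fix $0<\sigma\le\eta<\frac12$, $\rho_{\min}>0$ and $N_{-1}>0$. Given $x_0$ and $\lambda_0$, set $\rho_0^-=\rho_{\min}$. Iteration $k$ consists of the following steps.

1. Solve (1.1), and stop if $p=0$. Set $\xi=\mu-\lambda$ and $N_k=\max(N_{k-1},\|\xi\|)$.
2. Set $s_i=\max(0,c_i-\lambda_i/\rho^-)$, which minimizes $L(x,\lambda,s,\rho^-)$ over $s\ge0$.
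3. If $D\ge\frac12p^THp$ with the parameter $\rho^-$, set $\rho=\rho^-$. Otherwise set $\rho=\max(\hat\rho,2\rho^-)$; we call this an *increase*.
4. Take $\alpha=1$ if
$$\phi(1)-\phi(0)\le-\sigma D\quad\text{and}\quad\phi'(1)\le\eta D. \tag{3.1}$$
Otherwise take any $\alpha\in(0,1)$ with $\phi(\alpha)-\phi(0)\le-\sigma\alpha D$ and $|\phi'(\alpha)|\le\eta D$. (Such a step exists; see [6].)
5. Set $x_{k+1}=x+\alpha p$, $\lambda_{k+1}=\lambda+\alpha\xi$ and $\Delta_k=\phi(0)-\phi(\alpha)$. Define $\rho^-_{k+1}$ by one of the rules
$$\text{(M)}\quad\rho_{k+1}^-=\rho_k,\qquad\qquad\text{(R)}\quad\frac1{\rho_{k+1}^-}=\min\Big(\frac1{\rho_{\min}},\ \frac1{\rho_k}+\frac{\Delta_k}{8N_k^2}\Big).$$

The monotone rule (M) gives NPSQP. The reciprocal rule (R) lowers the parameter after every linesearch unless it already equals $\rho_{\min}$. It requires no problem constants and no extra function evaluations.

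In [6], $\lambda_0=\mu_0$ and the initial parameter is zero, with $s=\max(0,c)$ while $\rho^-=0$. That value of $s$ need not minimize $L$, and our upper bounds require $\rho_{\min}>0$. The lower bounds cover both initializations of the parameter.

Our assumptions are as follows:

(i) $x_k$ and $x_k+p_k$ lie in a compact convex set $\Omega$;

(ii) $\gamma I\preceq H_k\preceq\Gamma I$, where $\gamma>0$;

(iii) every QP has a solution, $\|\mu_k\|\le\Lambda$, $\lambda_0\ge0$ and $\|\lambda_0\|\le\Lambda$.

A constant is *uniform* if it depends only on $f$, $c$, $\Omega$, $\gamma$, $\Gamma$, $\Lambda$ and the parameters fixed above. In particular, it does not depend on the starting point. The letters $C$ and $b$ denote positive uniform constants whose values may change between occurrences.

Since $\lambda_{k+1}$ is a convex combination of $\lambda_k$ and $\mu_k$, we have $\lambda_k\ge0$, $\|\lambda_k\|\le\Lambda$ and $N_k\le C$. Also $r_i=\min(c_i,\lambda_i/\rho^-)$, so that $|r_i|\le|c_i|$. Step 3 ensures that

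$$D\ge\tfrac12p^THp\ge\tfrac12\gamma\|p\|^2. \tag{3.2}$$

## 4. Global Convergence Results

Assumptions (i)–(iii) hold throughout this section. The four lemmas apply to both rules. Define

$$\chi=\sqrt\rho\,\|p\|,\qquad J=\tfrac12(\rho-\rho^-)\|r\|^2,$$

so that $J$ is the growth of the merit function in Step 3. The first lemma refines [6, Lemma 4.4].

**Lemma 4.1.** *At an increase,*

$$\chi^2\le\frac{16\|\xi\|^2}{\gamma},\qquad J\le2\|\xi\|\|r\|,\qquad J\le4\|\xi\|^2\Big(\frac1{\rho^-}-\frac1\rho\Big).$$

**Proof.** By (2.1), failure of the test in Step 3 implies

$$\tfrac12p^THp+\rho^-\|r\|^2<2\|r\|\|\xi\|.$$

Hence $\gamma\|p\|^2<4\|r\|\|\xi\|$ and $\rho^-<\hat\rho$, so that $\rho\le2\hat\rho=4\|\xi\|/\|r\|$. The first two bounds follow. For the third, write $J=\frac12\rho\rho^-\|r\|^2(1/\rho^--1/\rho)$ and use $\rho\rho^-\le2\hat\rho^2$. ∎

The next lemma shows that the penalty parameter restricts the step only through $\chi$.

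**Lemma 4.2.** *For $0\le\alpha\le1$,*

$$\phi'(\alpha)=-(1-\alpha)D-\alpha(p^THp+\mu^Ts)+\int_0^\alpha p^TW(x+tp,\mu)p\,dt+E(\alpha), \tag{4.1}$$

*where $|E(\alpha)|\le C(\alpha\|\xi\|+\alpha\chi+\alpha^3\chi^2)D$. The accepted step satisfies*

$$\alpha_k\ge b/(1+\chi_k). \tag{4.2}$$

**Proof.** Let $z(\alpha)=c(x+\alpha p)-c-\alpha Ap$, and let $F(\alpha)$ be the corresponding remainder for $f$. Then $\|z\|\le C\alpha^2\|p\|^2$, $\|z'\|\le C\alpha\|p\|^2$, and

$$c(x+\alpha p)-(s+\alpha q)=(1-\alpha)r+z. \tag{4.3}$$

Therefore

$$\phi=Q+\big[F-\mu^Tz\big]+\big[(1-\alpha)(\xi+\rho r)^Tz+\tfrac12\rho\|z\|^2\big],$$

where $Q(\alpha)=f+\alpha g^Tp-(1-\alpha)(\lambda+\alpha\xi)^Tr+\frac12\rho(1-\alpha)^2\|r\|^2$.

The quadratic $Q$ satisfies $Q'(0)=-D$ and $Q'(1)=g^Tp+\mu^Tr=-p^THp-\mu^Ts$. This gives the first two terms of (4.1). The first bracket gives the integral, and $E$ is the derivative of the second bracket. Thus

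$$|E|\le C\alpha(\|\xi\|+\rho\|r\|)\|p\|^2+C\rho\alpha^3\|p\|^4 .$$

If $\rho\|r\|>4\|\xi\|$, then (2.1) gives $D\ge\frac12\rho\|r\|^2$. In every case, therefore,

$$\rho\|r\|\le4\|\xi\|+\sqrt{2\rho D}. \tag{4.4}$$

The bound on $E$ follows from (4.4) and (3.2).

It follows that $\phi'(\alpha)\le-D+C(\alpha+\alpha\chi+\alpha^3\chi^2)D$. If $\alpha(1+\chi)$ is below a sufficiently small uniform constant, then $\phi'(\alpha)<-\eta D$. Step 4 cannot accept such an $\alpha<1$, which proves (4.2). ∎

**Lemma 4.3.** *Let $\psi_k=L(x_k,\lambda_k,s_k,\rho_k^-)$. Then*

$$\psi_{k+1}\le\psi_k+J_k-\Delta_k. \tag{4.5}$$

*Moreover, $|\psi_k|\le C$ and $\sum_k\alpha_kD_k\le C$.*

**Proof.** The linesearch ends with merit value $\psi_k+J_k-\Delta_k$ and with slacks $s+\alpha q\ge0$. Neither lowering the parameter nor resetting the slacks can increase $L$. This proves (4.5).

Let $V_k=\psi_k+4N_{k-1}^2/\rho_k^-$. Under either rule, $4N_k^2/\rho_{k+1}^-\le4N_k^2/\rho_k+\frac12\Delta_k$. By Lemma 4.1, $J_k+4N_k^2/\rho_k\le4N_k^2/\rho_k^-$. Adding these inequalities to (4.5), and using $\rho_k^-\ge\rho_{\min}$, gives

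$$V_{k+1}\le V_k-\tfrac12\Delta_k+4(N_k^2-N_{k-1}^2)/\rho_{\min}.$$

The last terms have a uniformly bounded sum. Also $V_0\le C$ and $V_k\ge\psi_k\ge\min_\Omega(f-\Lambda\|c\|)$. Hence $|\psi_k|\le C$ and $\sum\Delta_k\le C$. Finally, $\Delta_k\ge\sigma\alpha_kD_k$. ∎

To show that rule (R) lowers the parameter quickly enough, we need a bound on the next search direction. No constraint qualification is used.

**Lemma 4.4.** *$\|p_{k+1}\|^2\le C(D_k+1/\rho_k)$.*

**Proof.** Let bars denote iteration $k+1$, and put $d=\bar g-\bar A^T\mu$. By (1.2), $\|d\|\le C\|p\|$. Using (1.2) at $\bar x$, together with $\mu\ge0$ and $\bar A\bar p\ge-\bar c$, we obtain

$$\bar p^T\bar H\bar p=-d^T\bar p-\mu^T\bar A\bar p-\bar\mu^T\bar c\le C\|p\|\|\bar p\|+(\mu-\bar\mu)^T\bar c .$$

Substitute for $\bar c$ from (4.3). Since $\bar\mu^T(s+\alpha q)\ge0$ and $\mu^T(s+\alpha q)=(1-\alpha)\mu^Ts$, it follows that

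$$\|\bar p\|^2\le C(\|p\|^2+\mu^Ts+\|r\|).$$

By (2.1), $\mu^Ts\le D+2\|\xi\|\|r\|$. By (4.4), $\|r\|\le C(D+1/\rho)$. Now apply (3.2). ∎

**Theorem 4.1.** *Under assumptions (i)–(iii) and rule (R), there is a uniform constant $\bar\alpha>0$ such that $\alpha_k\ge\bar\alpha$ for all $k$. Moreover,*

$$\sum_k\big(\|p_k\|^2+\|\min(0,c(x_k))\|\big)\le C,$$

*and every limit point of $\{x_k\}$ is a Kuhn-Tucker point.*

**Proof.** If iteration $k$ is an increase, or if $\rho_k=\rho_{\min}$, then $\chi_k\le C$ by Lemma 4.1 or assumption (i). These cases include $k=0$. In the remaining case, rule (R) gives

$$\frac1{\rho_k}=\frac1{\rho_{k-1}}+\frac{\Delta_{k-1}}{8N_{k-1}^2}\ge b\,\alpha_{k-1}\Big(\frac1{\rho_{k-1}}+D_{k-1}\Big).$$

Lemma 4.4 and (4.2) then imply $\chi_k^2\le C/\alpha_{k-1}\le C(1+\chi_{k-1})$.

Thus a single constant $C$ satisfies $\chi_0^2\le C$ and $\chi_k^2\le C(1+\chi_{k-1})$ for all $k\ge1$. By induction $\chi_k\le C+1$, and (4.2) gives $\bar\alpha$.

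Lemma 4.3 and (3.2) now bound $\sum\|p_k\|^2$. Let $\nu_k=\|\min(0,c(x_k))\|$. Since $c+Ap\ge0$, we have $\nu_{k+1}\le(1-\bar\alpha)\nu_k+C\|p_k\|^2$, which bounds $\sum\nu_k$. The last assertion follows by taking limits in (1.2), because $p_k\to0$ and $\{\mu_k\}$ is bounded. ∎

Some restriction on decreases is necessary, as the following example in the spirit of [2] shows.

**Example 4.1.** Suppose that $\rho^-$ is simply reset to $\rho_{\min}\le\frac12$ at every iteration. Let $n=m=1$ and $t=\eta/8$. Let $f$ and $c$ be the cubic polynomials with

$$c(0)=-1,\quad c'(0)=1,\quad c(1)=c'(1)=t,$$
$$f(0)=0,\quad f'(0)=1,\quad f(1)=\tfrac75+2t,\quad f'(1)=5t.$$

Take $H=1$ at $x=0$ and $H=4t$ at $x=1$. At both points $s=q=0$, and Steps 1–3 give the following values.

| $(x,\lambda)$ | $p$ | $\mu$ | $\rho$ | $D$ | $\phi(1)-\phi(0)$ | $\phi'(1)$ |
|---|---|---|---|---|---|---|
| $(0,1)$ | $1$ | $2$ | $2$ | $1$ | $-\frac35+t^2$ | $2t+2t^2$ |
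| $(1,2)$ | $-1$ | $1$ | $\rho_{\min}$ | $2t+\rho_{\min}t^2$ | $-\frac25+\frac12\rho_{\min}(1-t^2)$ | $\rho_{\min}-1$ |

Both rows satisfy (3.1). The iterates therefore cycle between two points, neither of which is a Kuhn-Tucker point, although (i)–(iii) hold.

## 5. Iteration Bounds for Nondegenerate Problems

We now add the assumption:

(iv) $\Omega$ contains finitely many Kuhn-Tucker points, and all are nondegenerate.

Near such a point $x^*$, a hat denotes the components of the constraints active at $x^*$, and a tilde denotes the others. The first lemma is standard (cf. Robinson [11]). We include the argument because $x^*$ may be a saddle point.

**Lemma 5.1.** *Let $x^*$ be a nondegenerate Kuhn-Tucker point. There are $\tau_0>0$ and $C_0$, depending only on the problem, $\gamma$ and $\Gamma$, such that if $\|x-x^*\|\le\tau_0$ and $H$ satisfies (ii), then $\hat c+\hat Ap=0$, $\tilde c>0$, $\tilde\mu=0$, and*

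$$\|p\|+\|\mu-\lambda^*\|\le C_0\|x-x^*\|,\qquad\|x-x^*\|\le C_0\|p\|.$$

**Proof.** Consider the QP with the constraints $\hat c+\hat Ap=0$ alone. Its optimality system has a uniformly bounded inverse, and $(0,\hat\lambda^*)$ satisfies that system with residual $O(\|x-x^*\|)$. This gives the first bound. For small $\tau_0$, the multipliers are positive and the omitted constraints hold strictly, so we have found the unique solution of (1.1).

The map $(x,\hat\mu)\mapsto(g-\hat A^T\hat\mu,\hat c)$ vanishes at $(x^*,\hat\lambda^*)$ and has a nonsingular Jacobian there. At $x$ and the QP multiplier it equals $-(Hp,\hat Ap)$. This gives the second bound. ∎

**Lemma 5.2.** *Assume (i)–(iv), with either rule. There are uniform constants $\kappa,\zeta>0$ and $b\in(0,1]$ with the following property. For a Kuhn-Tucker point $x^*\in\Omega$, define*

$$w_k=\|\hat c(x_k)\|+\|\tilde\lambda_k\|,\qquad\Phi_k=\psi_k-f(x^*)+\kappa w_k.$$

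*If $\|x_k-x^*\|\le\tau_0$ and $\|\xi_k\|\le\zeta$, then*

$$\Phi_{k+1}\le\Phi_k-b\,\alpha_k\big(|\Phi_k|+\|p_k\|^2\big). \tag{5.1}$$

**Proof.** By Lemma 5.1, $\hat c(x_{k+1})=(1-\alpha)\hat c+\hat z$ and $\tilde\lambda_{k+1}=(1-\alpha)\tilde\lambda$. With (3.2), this gives

$$w_{k+1}\le(1-\alpha)w_k+C_1\alpha D.$$

Since $|\hat r_i|\le|\hat c_i|$ and $0\le\tilde r_i\le\tilde\lambda_i/\rho_{\min}$, we have $\|r\|\le Cw_k$. At an increase, Lemma 4.1 and (4.2) bound $\alpha$ uniformly away from zero. Hence $J\le C_2\alpha\|\xi\|w_k$ whether or not an increase occurs.

Choose $\kappa=\sigma/(2C_1)$ and $\zeta=\kappa/(2C_2)$. Then (4.5) gives

$$\Phi_{k+1}\le\Phi_k-\tfrac12\alpha(\sigma D+\kappa w_k).$$

It remains to show that $|\Phi_k|+\|p\|^2\le C(D+w_k)$. This follows from (3.2), Lemma 5.1, and the three estimates

$$f(x)-f(x^*)=\hat c^T\hat\lambda^*+O(\|x-x^*\|^2),\qquad|\lambda^Tr|\le Cw_k,\qquad\rho^-\|r\|^2\le D+2\|\xi\|\|r\|.\qquad∎$$

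The quantity $\Phi_k$ may change sign as the iterates pass a saddle point. The next proof is a two-sided form of the Łojasiewicz length argument (see [1]).

**Lemma 5.3.** *Assume (i)–(iv), with either rule. For $0<\epsilon\le\frac12$,*

$$\sum_{k<T_\epsilon}\alpha_k\le C\log(1/\epsilon),\qquad\sum_{k<T_\epsilon}\alpha_k\|p_k\|\le C. \tag{5.2}$$

**Proof.** Choose a uniform $\tau>0$ such that $2\tau\le\tau_0$, $8C_0\tau\le\zeta$, and the closed balls of radius $2\tau$ about the Kuhn-Tucker points are disjoint. There is a uniform $\beta>0$ such that $\|p_k\|\ge\beta$ whenever $x_k$ is at distance at least $\tau$ from all these points. Otherwise, compactness and (1.2) would produce another Kuhn-Tucker point in $\Omega$.

A *visit* to $x^*$ begins when $\|x_k-x^*\|<\tau$ and continues as long as $\|x_k-x^*\|\le2\tau$. Outside visits we have $\|p_k\|\ge\beta$. Since $\sum\alpha_k\|p_k\|^2\le C$ by Lemma 4.3, these iterations contribute at most $C$ to each sum in (5.2).

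Next we bound the number of visits. In a visit that ends, consider the last iterate at distance less than $\tau$ from $x^*$. If the step from it has length at least $\tau/2$, that step contributes at least $\tau^2/4$ to $\sum\alpha_k\|p_k\|^2$. Otherwise the later steps of the visit have total length at least $\tau/2$, and they contribute at least $\beta\tau/2$. The number of visits is therefore uniformly bounded, and it suffices to prove (5.2) for one visit.

Let $t_k$ be the sum of the steplengths $\alpha_j$ taken in the visit before iteration $k$. Since $\|\mu_k-\lambda^*\|\le2C_0\tau$ throughout the visit, the multiplier update gives

$$\|\lambda_k-\lambda^*\|\le Ce^{-t_k}+2C_0\tau.$$

Hence $\|\xi_k\|\le\zeta$ once $t_k$ exceeds a uniform constant. The iterations before this point contribute at most $C$ to each sum.

The remaining iterations of the visit are consecutive and satisfy (5.1). Put $m_k=|\Phi_k|+\|p_k\|^2$ and $I_k=[\Phi_k-b\alpha_km_k,\ \Phi_k]$. These intervals have disjoint interiors and lie in $[-C,C]$. For $k<T_\epsilon$ and $t\in I_k$ we have $|t|+\epsilon^2\le2m_k$. Therefore

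$$\int_{I_k}\frac{dt}{|t|+\epsilon^2}\ge\frac{b\alpha_k}2,\qquad\int_{I_k}\frac{dt}{\sqrt{|t|}}\ge\frac{b\alpha_k\|p_k\|}{\sqrt2}.$$

Summing, and comparing with the integrals over $[-C,C]$, proves (5.2). ∎

**Theorem 5.1.** *Under assumptions (i)–(iv), for $0<\epsilon\le\frac12$,*

$$T_\epsilon\le C/\epsilon\ \ \text{under rule (M)},\qquad T_\epsilon\le C\log(1/\epsilon)\ \ \text{under rule (R)}.$$

**Proof.** For rule (R), combine Theorem 4.1 with (5.2).

For rule (M) and $k<T_\epsilon$, either $\rho_k=\rho_{\min}$, or $\rho_k$ was set at an increase with $\|p\|>\epsilon$. By Lemma 4.1, $\rho_k\le C/\epsilon^2$. Then (4.2) gives $1\le C\alpha_k(1+\|p_k\|/\epsilon)$. Sum this inequality over $k<T_\epsilon$ and apply (5.2). ∎

## 6. Passage Near a Saddle Point

The lower bounds apply to more than rule (M). A *monotone method* defines $p$, $\xi$, $s$ and $q$ as above, with $H_k$ satisfying (ii) and $\rho_{k+1}^-=\rho_k$. It may use any nondecreasing sequence $\rho_k\ge0$ for which $\phi'(0)<0$, and any $\alpha\in(0,1]$ with $\phi(\alpha)\le\phi(0)$. When $\rho^-=0$, it takes $s=\max(0,c)$. The constants in this section do not depend on these choices.

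We call a nondegenerate Kuhn-Tucker point $x^*$ *curved* if the active constraints are concave near $x^*$, and one of them has a Hessian that is negative definite on the null space of $\hat A(x^*)$. For example, every nondegenerate Kuhn-Tucker point on the boundary of a ball constraint $1-\|x\|^2\ge0$ is curved when the other constraints are linear.

**Lemma 6.1.** *Let $x^*$ be curved. There are $\tau\in(0,1)$ and $b>0$ with the following property. Suppose that at iteration $j$ of a monotone method, for some $P\ge1$,*

$$\|x_j-x^*\|\le\tfrac12\tau,\quad\hat c(x_j)\le0,\quad\lambda_j\ge0,\quad\|\lambda_j\|\le\Lambda,\quad\rho_j\ge P,\quad\|r_j\|^2\le1/P .$$

*If $l$ is the first later iteration with $\|x_l-x^*\|>\tau$, then $l-j\ge b\sqrt P$.*

**Proof.** Let $c_i$ be the constraint with the definite Hessian. By Finsler's lemma and continuity, there are $\omega>0$ and $M$ such that

$$-\tfrac12u^T\nabla^2c_i(x')u\ge\omega\|u\|^2-M\|\hat A(x)u\|^2 \tag{6.1}$$

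for all $u$ and all $x,x'$ near $x^*$. Choose $\tau\le\tau_0$ so small that concavity and (6.1) hold along every step taken from the ball of radius $\tau$.

Concavity gives $\hat c(x_{k+1})\le(1-\alpha_k)\hat c(x_k)$. Hence $\hat c(x_k)\le0$ and $\hat r_k=\hat c(x_k)$ for $j\le k\le l$. For these $k$, Lemma 5.1 shows that $x_k$ and $\lambda_k$ are bounded, so $|f(x_k)-\lambda_k^Tr_k|\le B$ for some constant $B$.

We use the usual scaled merit function

$$\Theta_k(\rho)=\frac{f(x_k)-\lambda_k^Tr_k+B}{\rho}+\tfrac12\|r_k\|^2,$$

which is nonincreasing in $\rho$. The linesearch and slack reset give $\Theta_{k+1}(\rho_k)\le\Theta_k(\rho_k)$. Since the parameter never decreases, $\frac12\|r_k\|^2\le\Theta_j(\rho_j)\le C/P$. Thus

$$\|\hat c(x_k)\|\le C/\sqrt P,\qquad j\le k\le l. \tag{6.2}$$

Put $y_k=-c_i(x_k)\ge0$. Taylor's theorem, (6.1) and $\hat Ap=-\hat c$ give

$$y_{k+1}\ge(1-\alpha_k)y_k+\omega\|\alpha_kp_k\|^2-M\alpha_k^2\|\hat c(x_k)\|^2.$$

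With (6.2), this implies

$$\omega\|\alpha_kp_k\|^2\le y_{k+1}-y_k+C\alpha_k/\sqrt P. \tag{6.3}$$

We may assume that $P$ is large, since bounded values are covered by reducing $b$. By (6.2) and (6.3), each step then has length at most $\tau/8$.

Consider the iterations that follow the last one before $l$ with $\|x_k-x^*\|\le\tau/2$. Among them we can choose $K$ consecutive steps, all taken before iteration $l$, whose total length lies between $\tau/4$ and $3\tau/8$. On these steps $\|p_k\|\ge\tau/(2C_0)$, so $\sum\alpha_k\le C_0$. Summing (6.3) over them and applying the Cauchy-Schwarz inequality gives

$$(\tau/4)^2\le K\sum\|\alpha_kp_k\|^2\le CK/\sqrt P.$$

Hence $l-j\ge K\ge b\sqrt P$. ∎

Our first application is to the common initialization $\lambda_0=0$.

**Theorem 6.1.** *Let $x^*$ be a curved saddle point, and let a monotone method start with $\lambda_0=0$. There are $K,b,\tau>0$ such that the following holds for all small $\delta>0$. If*

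$$\|x_0-x^*\|\le\delta\quad\text{and}\quad-2K\delta^2\le c_i(x_0)\le-K\delta^2\ \text{ for every active } i,$$

*then at least $b/\delta$ iterations are needed to leave the ball of radius $\tau$ about $x^*$.*

**Proof.** At the first iteration $\xi=\mu$, $\hat r=\hat c$, $\tilde r=0$ and $\mu^Ts=0$. Fix an active index $i$. For small $\delta$, Lemma 5.1 gives $\mu_i\ge\frac12\lambda_i^*$ and $p^THp\le\Gamma C_0^2\delta^2$.

Take $K=(1+\Gamma C_0^2)/\lambda_i^*$. By (2.1), descent requires

$$\rho_0\|r\|^2>-2r^T\mu-p^THp\ge\delta^2.$$

Since $\|r\|^2\le4mK^2\delta^4$, Lemma 6.1 applies with $P=1/(4mK^2\delta^2)$. ∎

By linear independence of the active gradients, these starting points form a set of positive volume. We now show that a much larger set can be affected, even with the initialization $\lambda_0=\mu_0$ of [6].

Let $a$ and $e$ be the coordinate vectors of $\mathbb R^2$. Consider the minimization of a quadratic over the unit disk:

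$$f(x)=-\|x\|^2+\tfrac1{10}a^Tx,\qquad c(x)=1-h(\|x\|). \tag{6.4}$$

Here $h$ is smooth, convex, constant near zero, and equal to the identity on $[\frac14,\infty)$. Its only purpose is to smooth the norm at the origin.

There are three Kuhn-Tucker points, all nondegenerate:

- the minimizer $-a$, with $\lambda^*=2.1$ and reduced Hessian $0.1$;
- the curved saddle point $a$, with $\lambda^*=1.9$ and reduced Hessian $-0.1$;
- the interior maximizer $a/20$.

Write $x=Ru$, where $u=(\cos\theta,\sin\theta)$, and let $v=(-\sin\theta,\cos\theta)$. If $H=I$, the QP solution satisfies

$$\mu=\max\big(0,\,3R-1-\tfrac1{10}\cos\theta\big),\qquad x+p=\min\big(1,\,3R-\tfrac1{10}\cos\theta\big)u+\tfrac1{10}\sin\theta\,v. \tag{6.5}$$

(For $R<\frac14$, the point $x-g$ is feasible, so concavity gives $\mu=0$, in agreement with this formula.) Hence if $H_k=I$ and $\|x_0\|\le1$, assumptions (i)–(iv) hold with $\Omega=\{\|x\|\le2\}$ and $\Lambda=6$.

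Let $T$ be the first iteration at which $x_k$ is within distance one of the minimizer. In probability statements we assume that the linesearch is a measurable procedure.

**Theorem 6.2.** *Apply the algorithm of Section 3 to (6.4), with $H_k=I$ and $\lambda_0=\mu_0$.*

(a) *Under rule (M), with any fixed $\rho_{\min}\ge0$, we have $T\ge b/|\theta_0|$ whenever $\frac25\le R_0\le\frac12$ and $|\theta_0|$ is small and nonzero. If $x_0$ is uniformly distributed in the unit disk, then $\Pr(T\ge t)\ge b/t$ for large $t$, and the expected value of $T$ is infinite.*

(b) *Under rule (M), with any fixed $\rho_{\min}\ge0$, for every small $\epsilon$ there is a starting point in the disk with $T_\epsilon\ge b/\epsilon$.*

(c) *Under rule (R), $T\le C\log(2/|\sin\theta_0|)$ for every $x_0$ in the disk with $\sin\theta_0\ne0$. For uniformly distributed $x_0$, $\Pr(T\ge t)\le Ce^{-bt}$.*

*Part (a) remains true for any matrices satisfying (ii) with $H_0=I$ and $e^TH_1e\ge0.9$.*

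**Proof.** (a) We treat the more general matrices, and write $\delta=\theta_0$. Since $\xi_0=0$, the first iteration is not an increase.

Suppose first that $\delta=0$. Then $p_0=(1-R_0)a$, and $c$ is linear along the step. Formula (4.1) becomes

$$\phi'(\alpha)=-(1-\alpha)D-\alpha(3\|p\|^2+\mu s).$$

Both conditions in (3.1) therefore hold strictly. By continuity, $\alpha_0=1$ for all small $\delta$, uniformly for $R_0\in[\frac25,\frac12]$.

By (6.5), the new iterate satisfies

$$R_1=1+\tfrac1{200}\delta^2+O(\delta^4),\qquad\theta_1=1.1\,\delta+O(\delta^3),\qquad\lambda_1=3R_0-1.1+O(\delta^2).$$

Thus $s_1=0$ and $r_1=-\frac1{200}\delta^2+O(\delta^4)$. Lemma 5.1 gives $\mu_1=1.9+O(\delta)$, so that $\xi_1=3(1-R_0)+O(\delta)$ and

$$-2r_1\xi_1\ge0.015\,\delta^2-O(|\delta|^3).$$

The radial component of $p_1$ is $O(\delta^2)$. Its tangential component is $0.11\,\delta/(e^TH_1e)+O(\delta^2)$. Hence

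$$p_1^TH_1p_1=\frac{0.0121\,\delta^2}{e^TH_1e}+O(|\delta|^3)\le0.0135\,\delta^2$$

for small $\delta$. By (2.1), descent requires $\rho_1r_1^2\ge0.0014\,\delta^2$, and so $\rho_1\ge50/\delta^2$.

Lemma 6.1 now applies with $j=1$ and $P=50/\delta^2$. The iterates remain within distance $\tau<1$ of $a$ for at least $b/|\delta|$ iterations. The starting points with $\frac25\le R_0\le\frac12$ and $|\theta_0|\le\delta$ have probability $0.09\,\delta/\pi$, which gives the tail bound. The sum of these tail probabilities diverges.

(b) Let $0<\theta_0<\pi$. If $e^Tx>0$, then (6.5) shows that $e^T(x+p)$ equals either $3e^Tx$ or $\sin\theta\,(1+\frac1{10}\cos\theta)$, and so is positive. Also $v^Tp=\frac1{10}\sin\theta>0$. Under either rule, therefore,

$$\theta_k\ \text{increases within}\ (0,\pi),\qquad\|p_k\|\ge\tfrac1{10}\sin\theta_k. \tag{6.6}$$

Take $R_0=\frac12$ and $\theta_0=20\epsilon$. While $x_k$ remains within distance $\tau$ of $a$, we have $\theta_0\le\theta_k<\pi/2$, and hence $\|p_k\|>\epsilon$. The result follows from the proof of (a).

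(c) By symmetry, assume that $0<\theta_0<\pi$. By compactness, there is $\epsilon_0>0$ such that $\|p\|\le\epsilon_0$ only within distance $\frac1{40}$ of a Kuhn-Tucker point. Put $\epsilon=\min(\epsilon_0,\frac1{20}\sin\theta_0)$.

At $k=T_\epsilon$, (6.6) gives $\sin\theta_k<\sin\theta_0$, and hence $\theta_k>\pi/2$. Thus $a^Tx_k<0$, and the nearby Kuhn-Tucker point must be $-a$. It follows that $T\le T_\epsilon$, and Theorem 5.1 gives the stated bound. The tail estimate follows because $\theta_0$ is uniformly distributed. ∎

Part (b) shows that the bound for rule (M) in Theorem 5.1 is sharp.

The condition on $H_1$ includes the usual quasi-Newton updates. Any positive-definite BFGS update of $H_0=I$, damped or not, satisfies $H_1\succeq I-p_0p_0^T/\|p_0\|^2$, so that $e^TH_1e\ge1-O(\delta^2)$. Thus BFGS updating does not remove the infinite expectation, provided that the matrices satisfy (ii).

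## 7. Acceptance of the Unit Step

Finally, we check that rule (R) preserves the local behavior established in [6, Section 5]. The conditions (5.1) of that paper imply

$$x_k+p_k-x^*=o(\|x_k-x^*\|)\quad\text{and}\quad\mu_k-\lambda^*=o(\|p_k\|). \tag{7.1}$$

**Theorem 7.1.** *Assume (i)–(iii) and rule (R). If $x_k$ converges to a nondegenerate Kuhn-Tucker point $x^*$ and (7.1) holds, then $\alpha_k=1$ for all large $k$, and convergence is superlinear.*

**Proof.** Since $\mu_k\to\lambda^*$ and $\alpha_k\ge\bar\alpha$, we have $\lambda_k\to\lambda^*$ and $\xi_k\to0$.

We claim that $\chi_k\to0$. This is clear if there are only finitely many increases. Otherwise, let $j\le k$ be the most recent increase, so that $\rho_k\le\rho_j$. By (7.1), the errors $\|x_k-x^*\|$ are eventually nonincreasing, and Lemma 5.1 gives $\|p_k\|\le C\|p_j\|$. Lemma 4.1 then yields $\chi_k\le C\|\xi_j\|\to0$.

By (7.1), the gradient of $f-\mu^Tc$ at $x+p$ is $o(\|p\|)$. By (1.2), the same gradient equals $(W^*-H)p+o(\|p\|)$. Hence $p^T(W^*-H)p=o(D)$. Lemma 4.2 now gives

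$$\phi'(\alpha)\le-(1-\alpha)D+o(D),$$

uniformly for $0\le\alpha\le1$. It follows that $\phi(1)-\phi(0)\le-\frac12D+o(D)$ and $\phi'(1)\le o(D)$. Since $\sigma<\frac12$ and $\eta>0$, both conditions in (3.1) hold for large $k$. ∎
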